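# Learning Monotone Decision Trees via Third Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Donnell and Servedio proved that a monotone function $f:\{-1,1\}^n\to\{-1,1\}$ of partition size $s$ can be learned to accuracy $\epsilon$ from uniform random examples in time $\mathrm{poly}(n,s^{1/\epsilon^2})$. We give a short, self-contained proof. The usual argument goes through Friedgut's junta theorem, and hence through an inductive proof of hypercontractivity and its dual form. We replace these analytic steps with one identity: the third moment of a function on the cube is $\mathrm{tr}\,M^3$, where $M$ is a symmetric matrix of its Fourier coefficients.

The argument also proves the general form of the theorem, for real-valued functions under $p$-biased measures. It requires neither rounding of the target nor a biased hypercontractive inequality from the literature.

## 1 Introduction

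### 1.1 Learning monotone functions from random examples.

A basic problem in computational learning theory is to approximate an unknown Boolean function from its values at uniformly random points, in time polynomial in the size of its representation. Monotonicity helps, because the influence of a variable on a monotone function is a correlation and can be measured from examples. Bshouty and Tamon [5] showed that all monotone functions can be learned in time $2^{\tilde O(\sqrt n/\epsilon)}$. O'Donnell and Servedio [14] then obtained, for constant $\epsilon$, a running time polynomial in the decision tree size, and even in the smaller *partition size* $P(f)$. This paper gives a simpler proof of their theorem.

### 1.2 Background: earlier proofs.

The proof in [14] bounds the average sensitivity of $f$ by $\sqrt{\log P(f)}$. It then invokes Friedgut's junta theorem [7] to locate most of the Fourier weight, and estimates the relevant coefficients as in Linial, Mansour and Nisan [12].

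The deep ingredient is the junta theorem. It rests on the fact, due to Kahn, Kalai and Linial [10], that a small set has little of its Fourier weight at low degrees. The shortest earlier proof of this fact that we know is the textbook one [13, Chapter 9]. There one proves Bonami's $(2,4)$-hypercontractive inequality [4] by induction on $n$, and then dualizes it to a $(4/3,2)$ inequality using Hölder's inequality.

Other routes use the logarithmic Sobolev inequality [6, 11], or bound even moments by Shearer's entropy lemma [8, 2]. Biau's recent treatment of real-valued monotone functions [1] also uses the $(4/3,2)$ inequality. The algorithm of Blanc, Lange, Qiao and Tan [3] takes a different approach and outputs a tree, but at constant accuracy its running time on size-$s$ trees is $\mathrm{poly}(n)\cdot s^{O(\log\log s)}$.

### 1.3 The main learning result.

Throughout, $s=\max\{P(f),2\}$, $0<\epsilon<1$, $0<\delta\le1/2$, and logarithms are to base two.

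**Theorem 1** (O'Donnell and Servedio [14]) *Given uniform random examples of an unknown monotone $f:\{-1,1\}^n\to\{-1,1\}$, one can find, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$ in time $\mathrm{poly}(n,s^{1/\epsilon^2})\cdot\log(1/\delta)$.*

Their extension to real-valued functions and biased measures is proved in Section 5.

### 1.4 The approach: a third moment is a trace.

The proof is built on the following form of the small-set estimate.

**Theorem 2** *If $g:\{-1,1\}^n\to[0,1]$ has mean $\alpha$, then $\sum_S 2^{-|S|}\hat g(S)^2\le\alpha^{5/4}$.*

The statement is a known consequence of hypercontractivity, and our contribution is its proof. The derivatives of a monotone function are nonnegative, so we can use their third moments in place of their fourth. A third moment is exactly the trace of the cube of a symmetric matrix. The only inequalities then needed are Cauchy–Schwarz and
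$$\sum_j\mu_j^3\le\Big(\sum_j\mu_j^2\Big)^{3/2}\qquad(\mu_j\in\mathbf R),\tag{1}$$
which holds because no $\mu_j$ exceeds $(\sum_j\mu_j^2)^{1/2}$. There is no induction on the dimension, no two-point inequality and no passage to dual norms.

The saving is larger for the general theorem. There [14] rounds the target to a discrete range and proves a new junta theorem using Oleszkiewicz's biased hypercontractive inequality [16]. Here the trace just becomes a sum of traces.

We keep the outer structure of the earlier proof. The algorithm and the bound $\sqrt{\log P(f)}$ are from [14], although we shorten the proof of the bound. The summation in Section 4.1 is Friedgut's. Biau [1] showed, for the uniform measure, that this summation needs no rounding when the function is monotone.

Expanding a moment over tuples of sets is also an old idea. It appears for even moments in [4, 8, 2], and its Gaussian counterpart is the diagram formula [9]. O'Donnell and Zhou [15] obtain a similar estimate, also with exponent $5/4$, from the fourth moment. We have not seen the trace argument of Section 3.1 in the literature.

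## 2 Preliminaries

### 2.1 Partition size.

A *subcube* is a subset of $\{-1,1\}^n$ defined by fixing some coordinates. For $f:\{-1,1\}^n\to[-1,1]$, let $P(f)$ be the least number of parts in a partition of the cube into subcubes on which $f$ is constant. The leaves of a decision tree for $f$ give such a partition. We call $f$ *monotone* if it is nondecreasing in each coordinate.

### 2.2 Background: learning and estimation.

The learner is given $n,\epsilon,\delta$ and independent examples $(x,f(x))$. Until Section 5, $x$ is uniform. The error of a Boolean hypothesis is the probability that it disagrees with $f$. The learner is not told $s$, and the time bound is part of the event of probability $1-\delta$. If $s$ is supplied, a time cutoff makes the bound unconditional.

We estimate expectations by the standard median-of-means method. Suppose $\mathbf E[X^2]\le1$. By Chebyshev's inequality, the mean of a batch of $\lceil10/\eta^2\rceil$ samples is within $\eta$ of $\mathbf E[X]$ with probability at least $9/10$. By the Chernoff bound, the median of $O(\log(1/\beta))$ batch means is within $\eta$ with probability at least $1-\beta$.

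### 2.3 Fourier representation.

The functions $\chi_S(x)=\prod_{i\in S}x_i$, for $S\subseteq[n]$, are an orthonormal basis. Thus $f=\sum_S\hat f(S)\chi_S$ with $\hat f(S)=\mathbf E[f\chi_S]$, and $\mathbf E[f^2]=\sum_S\hat f(S)^2$ (Parseval). We abbreviate $\hat f(\{i\})$ to $\hat f(i)$. The $i$th derivative of $f$ is
$$D_if(x)=\tfrac12\big(f(x^{(i=1)})-f(x^{(i=-1)})\big)=\sum_{S\ni i}\hat f(S)\chi_{S\setminus i}(x),$$
where the superscript indicates the value assigned to $x_i$.

If $f$ is monotone with range in $[-1,1]$, then $D_if$ has range in $[0,1]$ and mean $\hat f(i)$. Hence
$$\sum_S|S|\hat f(S)^2=\sum_i\mathbf E[(D_if)^2]\le\sum_i\hat f(i).\tag{2}$$

## 3 Two moment computations

### 3.1 Proof of the main inequality.

**Lemma 1** *Every $h:\{-1,1\}^n\to\mathbf R$ satisfies $\mathbf E[h^3]\le\big(\sum_S2^{|S|}\hat h(S)^2\big)^{3/2}$.*

**Proof:** Let $M$ be the symmetric matrix, indexed by subsets of $[n]$, with
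$$M_{A,B}=\begin{cases}\hat h(A\cup B)&\text{if }A\cap B=\emptyset,\\0&\text{otherwise.}\end{cases}$$
A set $S$ splits into an ordered pair of disjoint sets in $2^{|S|}$ ways, so $\mathrm{tr}\,M^2=\sum_S2^{|S|}\hat h(S)^2$.

The expectation $\mathbf E[\chi_S\chi_T\chi_U]$ is $1$ if each coordinate lies in none or exactly two of $S,T,U$, and is $0$ otherwise. The triples of the first kind are exactly those of the form $(A\cup B,\,B\cup C,\,C\cup A)$ with $A,B,C$ pairwise disjoint, and this representation is unique. Therefore
$$\mathbf E[h^3]=\sum_{A,B,C}M_{A,B}M_{B,C}M_{C,A}=\mathrm{tr}\,M^3 .$$
Now apply (1) to the eigenvalues of $M$. ∎

**Proof of Theorem 2:** Let $h(x)=\mathbf E_y[g(y)]$, where $y$ is obtained from $x$ by independently keeping each coordinate with probability $2^{-1/2}$ and otherwise redrawing it. Then $h\ge0$, $\mathbf E[h]=\alpha$, and $\hat h(S)=2^{-|S|/2}\hat g(S)$. Lemma 1 and Parseval give $\mathbf E[h^3]\le\mathbf E[g^2]^{3/2}\le\alpha^{3/2}$. By Cauchy–Schwarz,
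$$\sum_S2^{-|S|}\hat g(S)^2=\mathbf E[h^2]\le\sqrt{\mathbf E[h]\,\mathbf E[h^3]}\le\alpha^{5/4}.\qquad∎$$

**Remark:** Since the average of $g$ is bounded in absolute value by the average of $|g|$, the argument also gives $\|h\|_3\le\|g\|_2$ for every real $g$. This is the $(2,3)$-hypercontractive inequality with its optimal noise rate $2^{-1/2}$.

### 3.2 Subcube partitions.

The next lemma is the inequality of [14]. We use their Cauchy–Schwarz step, and evaluate the resulting second moment by the law of total variance.

**Lemma 2** *Every $f:\{-1,1\}^n\to[-1,1]$ satisfies $\sum_i\hat f(i)\le\sqrt{\log P(f)}$.*

**Proof:** Fix a smallest partition for $f$. Let $R$ be the part containing the random point $x$, and let $k$ be the number of coordinates that $R$ fixes. Put $L=\sum_ix_i$ and $Z=\mathbf E[L\mid R]$.

The variable $L$ has mean $0$ and variance $n$, and its variance given $R$ is $n-k$. So $\mathbf E[Z^2]=\mathbf E[k]$. Since $R$ determines $f(x)$,
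$$\sum_i\hat f(i)=\mathbf E[fL]=\mathbf E[fZ]\le\sqrt{\mathbf E[k]}.$$
A part that fixes $k$ coordinates has probability $2^{-k}$, so $\mathbf E[2^k]=P(f)$. Jensen's inequality now gives $\mathbf E[k]\le\log P(f)$. ∎

## 4 Learning monotone Boolean functions

### 4.1 Spectral concentration.

**Theorem 3** *Let $f:\{-1,1\}^n\to[-1,1]$ be monotone and let $t\ge0$ be an integer. Suppose $J\subseteq[n]$ contains every $i$ with $\hat f(i)>2^{-8t}$, and let $\mathcal S=\{S\subseteq J:|S|\le t\}$. Then*
$$\sum_{S\notin\mathcal S}\hat f(S)^2\le\frac{2\sqrt{\log s}}{t+1}.$$

**Proof:** Let $K=\sum_i\hat f(i)$. By (2), the sets of size greater than $t$ contribute at most $K/(t+1)$. Every other set outside $\mathcal S$ contains some $i\notin J$. For such an $i$, Theorem 2 applied to $D_if$ gives
$$\sum_{S\ni i,\ |S|\le t}\hat f(S)^2\le2^t\hat f(i)^{5/4}\le2^{-t}\hat f(i).$$
These sets therefore contribute at most $2^{-t}K\le K/(t+1)$. Finally, $K\le\sqrt{\log s}$ by Lemma 2. ∎

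### 4.2 The learning algorithm.

What remains is routine sampling.

**Proof of Theorem 1:** For $t=0,1,2,\dots$ run the following round, with $\tau=2^{-8t}$ and fresh examples for each estimate.

1. Estimate every $\hat f(i)$ to within $\tau/4$. Let $J$ be the set of coordinates whose estimate is at least $3\tau/4$. Abort if $|J|>4/\tau^2$.
2. For each $S$ in $\mathcal S=\{S\subseteq J:|S|\le t\}$, compute an estimate $c_S$ of $\hat f(S)$ to within $\sqrt{\epsilon/(4|\mathcal S|)}$. Let $h$ be $\sum_{S\in\mathcal S}c_S\chi_S$ with its values clipped to $[-1,1]$.
3. Estimate $\mathbf E[(f-h)^2]$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output $\mathrm{sgn}(h)$ and stop.

Allow round $t$ a failure probability of $\delta2^{-t-1}$, shared among its estimates. Then with probability at least $1-\delta$ all estimates in all rounds are accurate. Assume that this happens.

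Any output is correct, since $\Pr[\mathrm{sgn}(h)\ne f]\le\mathbf E[(f-h)^2]\le\epsilon$. Every $i\in J$ has $\hat f(i)\ge\tau/2$, so by Parseval the algorithm never aborts. Also, $J$ contains every $i$ with $\hat f(i)>\tau$. Clipping cannot increase the distance to $f$, so Theorem 3 gives
$$\mathbf E[(f-h)^2]\le\frac{2\sqrt{\log s}}{t+1}+\frac\epsilon4 .$$
This is at most $\epsilon/2$ when $t=\lfloor8\sqrt{\log s}/\epsilon\rfloor$, so the algorithm stops by that round.

Since $|\mathcal S|\le(|J|+1)^t=2^{O(t^2)}$, round $t$ takes time $\mathrm{poly}(n,2^{t^2},1/\epsilon)\cdot\log(1/\delta)$, and its hypothesis can be evaluated within the same bound. In every round reached, $2^{t^2}\le s^{64/\epsilon^2}$. As $1/\epsilon\le s^{1/\epsilon^2}$, the total time is as claimed. ∎

## 5 Generalizations: real-valued functions and $p$-biased measures

Now let each coordinate of $x$ independently equal $1$ with probability $p\in(0,1)$, and put $q=1-p$. Expectations in this section refer to this measure, and real arithmetic is counted at unit cost.

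**Theorem 4** (O'Donnell and Servedio [14]) *Given $p$-biased examples of an unknown monotone $f:\{-1,1\}^n\to[-1,1]$, one can find, with probability at least $1-\delta$, a hypothesis $h$ with $\mathbf E[(f-h)^2]\le\epsilon$ in time $\mathrm{poly}(n,s^{1/\epsilon^2})\cdot\log(1/\delta)$. The polynomial does not depend on $p$.*

### 5.1 Background: the biased basis.

Let $\phi(1)=\sqrt{q/p}$ and $\phi(-1)=-\sqrt{p/q}$. The products $\phi_S(x)=\prod_{i\in S}\phi(x_i)$ are an orthonormal basis, and we write $\tilde f(S)=\mathbf E[f\phi_S]$. Put
$$\lambda=\frac1{pq},\qquad\sigma=2\sqrt{pq},\qquad\kappa=\mathbf E[\phi(x_1)^3]=\frac{q-p}{\sqrt{pq}} .$$
Then $\kappa^2=\lambda-4$ and $1\le1/\sigma\le\lambda$.

With $D_if$ the same half-difference as before, we have $\sigma D_if=\sum_{S\ni i}\tilde f(S)\phi_{S\setminus i}$. For monotone $f$ with range in $[-1,1]$, the function $D_if$ has range in $[0,1]$ and mean $\tilde f(i)/\sigma$. So (2) becomes
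$$\sum_S|S|\tilde f(S)^2\le K,\qquad\text{where }K=\sigma\sum_i\tilde f(i).\tag{3}$$

### 5.2 The moment computations under $p$-biased measures.

**Lemma 3** *If $g:\{-1,1\}^n\to[0,1]$ has mean $\alpha$, then $\sum_S\lambda^{-|S|}\tilde g(S)^2\le\alpha^{5/4}$.*

**Proof:** Define $h$ as in the proof of Theorem 2, now keeping each coordinate with probability $\lambda^{-1/2}$ and redrawing with bias $p$. Then $h\ge0$, $\mathbf E[h]=\alpha$, and $\tilde h(S)=\lambda^{-|S|/2}\tilde g(S)$.

The expectation $\mathbf E[\phi_S\phi_T\phi_U]$ vanishes if some coordinate lies in exactly one of the three sets. Otherwise it equals $\kappa^{|W|}$, where $W=S\cap T\cap U$ and $0^0=1$. For each $W\subseteq[n]$, let $M_W$ be the symmetric matrix indexed by subsets of $[n]\setminus W$ whose $(A,B)$ entry is $\tilde h(A\cup B\cup W)$ if $A\cap B=\emptyset$, and $0$ otherwise.

Put $b=|\kappa|^{2/3}$. Applying (1) first to the eigenvalues of each $\pm M_W$ and then to the sum over $W$, we get
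$$\begin{aligned}\mathbf E[h^3]=\sum_W\kappa^{|W|}\,\mathrm{tr}\,M_W^3&\le\sum_W\big(b^{|W|}\,\mathrm{tr}\,M_W^2\big)^{3/2}\\&\le\Big(\sum_Wb^{|W|}\,\mathrm{tr}\,M_W^2\Big)^{3/2}=\Big(\sum_S(2+b)^{|S|}\tilde h(S)^2\Big)^{3/2}.\end{aligned}$$
Since $2+b\le3+\kappa^2\le\lambda$, the right side is at most $\mathbf E[g^2]^{3/2}\le\alpha^{3/2}$. As before, $\mathbf E[h^2]\le\sqrt{\mathbf E[h]\,\mathbf E[h^3]}\le\alpha^{5/4}$. ∎

**Lemma 4** *The quantity $K$ in (3) is at most $2\sqrt{\log s/\log\lambda}$.*

**Proof:** The argument of Lemma 2, with $L=\sum_i\phi(x_i)$, gives $\sum_i\tilde f(i)\le\sqrt{\mathbf E[k]}$.

Let $H=p\log(1/p)+q\log(1/q)$, and note that $H\ge pq\log\lambda$. The entropy of $x$ is $nH$, and its conditional entropy given $R$ is $\mathbf E[n-k]H$. So $R$ has entropy $\mathbf E[k]H$. This is at most $\log s$, because $R$ takes at most $s$ values. Thus $K^2\le4pq\,\mathbf E[k]\le4\log s/\log\lambda$. ∎

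### 5.3 Learning under $p$-biased measures.

**Proof of Theorem 4:** Suppose $J$ contains every $i$ with $\tilde f(i)>\lambda^{-8t}$, and let $\mathcal S=\{S\subseteq J:|S|\le t\}$. For $i\notin J$, Lemma 3 applied to $D_if$ gives
$$\sum_{S\ni i,\ |S|\le t}\tilde f(S)^2\le\lambda^{t-1}\sigma^2\big(\tilde f(i)/\sigma\big)^{5/4}\le\lambda^{-t}\sigma\tilde f(i),$$
where the last step uses $\sigma^{-1/4}\le\lambda$. Together with (3), this shows as in Theorem 3 that the Fourier weight outside $\mathcal S$ is at most $2K/(t+1)$.

First assume that $p$ is known. Run the algorithm of Section 4.2 in the basis $\phi_S$, and output $h$ in place of its sign. In round $u=1,2,\dots$ take
$$t=\big\lfloor u/\sqrt{\log\lambda}\big\rfloor,\qquad\tau=\lambda^{-8t},$$
and allow failure probability $\delta2^{-u}$. We have $\lambda^{t^2}\le2^{u^2}$ and $\mathbf E[(f\phi_S)^2]\le1$. So the round takes time $\mathrm{poly}(n,2^{u^2},1/\epsilon)\cdot\log(1/\delta)$, whatever the value of $p$. By Lemma 4, the weight outside $\mathcal S$ is at most $4\sqrt{\log s}/u$. The algorithm therefore stops by round $\lceil16\sqrt{\log s}/\epsilon\rceil$, which gives the stated running time.

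Now suppose $p$ is unknown. Every batch used in round $u$ has size at most some $m=2^{O(u^2)}/\epsilon^2$ that does not depend on the bias. Begin the round by sampling to find $p'\in(0,1)$ with $|p-p'|\le\epsilon/(10nm)$, and then proceed as if the bias were $p'$.

The laws of a batch under $p$ and $p'$ are within total variation distance $nm|p-p'|\le1/10$. So each batch mean is an accurate estimate of the $p'$-expectation with probability at least $8/10$, which suffices for the medians. The analysis of the round thus applies with $p'$ in place of $p$. A hypothesis with square loss at most $\epsilon$ under $p'$ has loss at most $\epsilon+4n|p-p'|\le2\epsilon$ under $p$. Running the algorithm with $\epsilon/2$ completes the proof. ∎

## 6 Conclusion

Polynomial-time learning of monotone decision trees follows from two exact moment computations. The identity $\mathbf E[Z^2]=\mathbf E[k]$ limits the degree of the Fourier coefficients that matter, and the identity $\mathbf E[h^3]=\mathrm{tr}\,M^3$ limits the variables they involve. Each contributes a factor $\sqrt{\log s}/\epsilon$ to the logarithm of the running time. It would be interesting to know whether an equally short argument can improve the dependence on $\epsilon$.
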